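# The price of never doing worse than uniform planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hren and Munos conjectured that, up to permutations of branches, optimistic planning in a deterministic discounted system never does worse than uniform planning with the same budget. We refute this conjecture. We then ask whether any planner can give such a guarantee for the policy it generates while keeping the optimistic rate. We consider planners, possibly randomized, that are restarted at every state and explore the look-ahead tree from its root. With $K$ actions and discount factor $\gamma=1-1/H$, let $n$ be the budget with which uniform planning looks exactly $h$ steps ahead. If $H\gamma^{h+2}>1$, we construct a problem that optimistic planning solves exactly with $O(h^2)$ expansions per step, but on which every planner with budget $n$ and the guarantee suffers essentially the worst-case loss of uniform planning. The threshold $h\approx H\log H$ is sharp to first order as $\gamma\to1$. For fixed $\gamma>1/K$ and large $n$, on problems with near-optimal branching factor $\kappa\in(1,K)$, the guarantee multiplies the optimistic rate by $(\log n)^{\log(K\gamma)/\log\kappa}$, and this factor is tight.

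## 1 Introduction

Consider a deterministic system with $K$ actions, rewards in $[0,1]$ and discount factor $\gamma$, and write $H=1/(1-\gamma)$. A planner expands $n$ nodes of the look-ahead tree of the current state, returns an action, and starts again from the next state. Uniform planning expands the tree level by level. Optimistic planning [HM08] expands the leaf with the highest upper bound. This improves the regret from $O(n^{-\frac{\log 1/\gamma}{\log K}})$ to $O(n^{-\frac{\log 1/\gamma}{\log \kappa}})$, where $\kappa\le K$ is the branching factor of the near-optimal nodes.

This is a comparison of upper bounds. In Remark 1 of [HM08], Hren and Munos conjecture a comparison that holds problem by problem: optimistic planning should never be worse than uniform planning run on the same tree, with its branches suitably permuted. This paper studies how far their result can be strengthened in that direction.

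The conjecture is false, although for a single decision a modified algorithm repairs it at the cost of a constant factor. Decisions matter through the policy they generate, however, and for policies we find an obstruction that applies to every planner of the above form. Call a planner **safe** if, on every problem, its policy earns at least what the uniform policy earns with its least favourable tie-breaking. Let $n=(K^h-1)/(K-1)$, so that uniform planning looks $h$ steps ahead and its policy loses at most $H\gamma^h$. For safe planners with the same budget we find two regimes.

- If $H\gamma^{h+2}>1$, safe planners have the same worst-case loss $H\gamma^h$ as uniform planning, even on problems with at most $h+1$ near-optimal nodes per level. On our example, optimistic planning is exactly optimal with $(h+1)^2+1$ expansions. Versions of this result allow larger budgets and approximate safety (Theorem 1).
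- If $K\gamma>1$, $1<\kappa<K$ and $n\to\infty$, then on problems with at most $C\kappa^d$ near-optimal nodes at depth $d$, for $C$ a large enough constant, the best worst-case loss of a safe planner is
$$\Theta\Big(n^{-\frac{\log 1/\gamma}{\log\kappa}}\,(\log n)^{\frac{\log K\gamma}{\log\kappa}}\Big).$$
Optimistic planning achieves this rate without the logarithmic factor (Proposition 1, Theorems 2 and 3).

Earlier lower bounds for planning [KMN02, BM10] concern the worst case over unconstrained planners, and later optimistic methods [Mun14, BGHV19] are also assessed through regret bounds. That deeper search can worsen a decision is known as look-ahead pathology [BLGL03], and our single-decision counterexample is an instance of it. Improvement on a base policy is the subject of rollout methods [BTW97]. The closest work is [IFT20], from which we take the word "safe". It gives sufficient conditions for online search to be safe, and these yield exact safety when the value function of the base policy is available. Here that value has to be computed out of the planner's own budget. We know of no earlier lower bound on the cost of doing so. Our examples combine the usual hidden-reward argument with a backward induction like that of the centipede game [Ros81]. A chain of similar shape is used against UCT in [CM07].

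Section 2 sets up the problem and Section 3 treats a single decision. Section 4 proves the lower bounds, and Section 5 gives a safe planner that matches them. We end with numerical values and open questions.

## 2 Planning against a uniform baseline

### 2.1 Notation

Fix $K\ge2$ and $\gamma\in(0,1)$, and let $\alpha=\frac{\log 1/\gamma}{\log K}$, so that $\gamma=K^{-\alpha}$. A *problem* is the infinite $K$-ary tree with a reward in $[0,1]$ on each edge. Nodes are words over $\{1,\dots,K\}$, and each node counts among its own descendants and ancestors. The subtree of any node is again a problem.

For a node $i$ of depth $|i|$, let $u_i$ be the discounted reward along the path to $i$. Let $v_i$ be the best value of an infinite path through $i$, and let $b_i=u_i+H\gamma^{|i|}$. Then $u_i\le v_i\le b_i$. Along a path, $u$ is nondecreasing, while $v$ and $b$ are nonincreasing. The optimal value is $v^*$.

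A node is *near-optimal* if $v_i\ge v^*-H\gamma^{|i|}$. Ancestors of near-optimal nodes are near-optimal. For $C\ge1$, let $\mathcal P(C,\kappa)$ be the class of problems with at most $C\kappa^d$ near-optimal nodes at each depth $d$. This count is what the proof of Theorem 3 in [HM08] uses.

A *planner* $\mathcal A$ with budget $N$ expands at most $N$ nodes and returns an action. It may randomize. Each expanded node must be the root or a child of an expanded node, and expanding it reveals its $K$ outgoing rewards. The root and the children of expanded nodes are *seen*. The seen nodes that are not expanded form the *frontier*.

The policy of $\mathcal A$ calls $\mathcal A$ afresh on the subtree of each state it visits. We write $V^{\mathcal A}(x)$ for its expected return from $x$, omitting $x$ at the root. Its *loss* is $v^*-V^{\mathcal A}$. The *regret* of a single action $a$ is $v^*-v_a$.

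Throughout, $h\ge1$ and
$$n=\frac{K^h-1}{K-1}.$$
With this budget, uniform planning $U$ expands all nodes of depth less than $h$. It returns the first action $a_U$ of a depth-$h$ node maximizing $u$, choosing the smallest action in case of a tie. Let $\underline V^U$ be the infimum of its return over all ways of breaking ties. No permutation of branches brings $V^U$ below $\underline V^U$.

**Definition.** For $\eta\ge0$, a planner is *$\eta$-safe* if $V^{\mathcal A}\ge\underline V^U-\eta$ on every problem. It is *safe* if it is $0$-safe.

### 2.2 Best-first search

For $\nu\in\{1,2\}$, order the nodes by decreasing *key* $u_i+\nu H\gamma^{|i|}$, breaking ties by increasing depth and then lexicographically. The search $S_\nu$ always expands the first frontier node. Optimistic planning runs $S_1$ and returns the first action of a seen non-root node maximizing $u$.

**Lemma 1.** *For $\nu\in\{1,2\}$:*

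*(a) The first $m$ expanded nodes are the first $m$ nodes in the order. The first node expanded at depth $d$ is the lexicographically first maximizer of $u$ at that depth, and has $u\ge v^*-H\gamma^d$.*

*(b) Let $z$ be a child of the root. A descendant of $z$ expanded within $m$ steps from the root is also expanded within $m$ steps from $z$.*

*(c) On $\mathcal P(C,\kappa)$, the search $S_1$ expands at most $C\kappa^d$ nodes of depth $d$. The search $S_2$ expands at most $C'\kappa^d$, where $C'=K2^{1/\alpha}C$.*

*Proof.* Parents precede their children, and every unexpanded node has an ancestor on the frontier. This gives (a). The descendants of $z$ are ordered in the same way from either root, which gives (b).

An expanded node precedes some node of an optimal path, so its key is at least $v^*$. Hence $v_i\ge v^*-\nu H\gamma^{|i|}$, which proves (c) for $\nu=1$. For $\nu=2$, let $\ell=\lceil\log2/\log(1/\gamma)\rceil$. The ancestor of $i$ at depth $\max(|i|-\ell,0)$ is near-optimal, and $K^\ell\le K2^{1/\alpha}$. □

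We also use a standard fact, obtained by iterating the inequality along a trajectory. If $W$ is bounded, and from every state $x$ a policy $\pi$ earns a reward $r$ and moves to a state $z$ with
$$W(x)\le r+\gamma W(z),\tag{1}$$
then $V^\pi\ge W$. The next bounds are essentially known [HL90, BPD16].

**Proposition 1.** *However ties are broken, the uniform policy earns at least $\max_{|i|=h}u_i$, so its loss is at most $H\gamma^h$. If optimistic planning expands a node of depth $D$ from the initial state, its regret and its loss are at most $H\gamma^D$. In particular its loss on $\mathcal P(C,\kappa)$, $\kappa>1$, is $O(n^{-\frac{\log1/\gamma}{\log\kappa}})$.*

*Proof.* Let $W(x)$ be the largest $u$-value that the planner sees from $x$. The planner moves towards a node attaining it, and that node is seen again from the next state. This is clear for $U$, and follows from Lemma 1(b) for optimistic planning. So (1) holds, and Lemma 1(a) and (c) give the bounds. □

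## 3 A single decision

**Proposition 2.** *For every $h\ge3$ and $\epsilon>0$, there is a problem on which, with budget $n$, uniform planning has zero regret under every permutation of branches, while optimistic planning has regret at least $H\gamma^{h+2}-\epsilon$.*

*Proof.* Let $p=1^h$ and $p'=21^{h-1}$, and let $\delta>0$ be small. The nonzero rewards are:

- $1$ on the edges into $1$, $2$, $11$ and $21$;
- $2\delta$, $\delta$ and $2\delta/\gamma$ on the edges into $p$, $p'$ and $p'1$ respectively;
- $1$ on every edge leaving a descendant of $11$ of depth at least $h+2$.

Action 1 is optimal, and $v_1-v_2=H\gamma^{h+2}-\delta\gamma^{h-1}$. Since $p$ is the unique maximizer of $u$ at depth $h$, uniform planning chooses the optimal branch under every permutation.

For small $\delta$, the only nodes of depth at least $h$ with $b\ge b_{p'}$ are $p$ and $p'$. At least two nodes of depth $h-1$, descending from $12$ and $22$, have $b=1+H\gamma^{h-1}<b_{p'}$. Thus at most $n$ nodes have $b\ge b_{p'}$, and optimistic planning expands $p'$.

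It expands no descendant of $11$ of depth $h+2$, because the $n$ descendants of $11$ of smaller depth all have larger $b$-values. The best node it sees therefore has $u=1+\gamma+3\delta\gamma^{h-1}$ and lies in branch 2. □

**Remark 1.** This refutes the conjecture, but for one decision there is a cheap repair. Run $S_2$ for $n$ expansions. This determines $a_U$: either a node of depth $h$ has been expanded, or all shallower nodes have. Let $p$ be the first node expanded at the largest depth $D$. If every frontier node in branch $a_U$ has $b<u_p$, return the first action of $p$. Otherwise return $a_U$.

A switch improves on $a_U$ and has regret at most $H\gamma^D$. If there is no switch, some frontier node $i$ in branch $a_U$ satisfies $b_i\ge u_p$ and $b_i+H\gamma^{|i|}\le u_p+2H\gamma^D$. Hence $u_i\ge u_p-2H\gamma^D$. The regret is thus at most $3H\gamma^D$, and never exceeds that of $U$.

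## 4 Lower bounds for safe planning

A better action need not give a better policy, because the planner may fail to follow it up. We now show that safety at later states can force this failure.

### 4.1 Combs

A *comb* has parameters $\sigma,\delta>0$ and a *spine* $x_t=1^t$, $t\ge0$, whose edges have reward $\sigma$. A spine node $x$ may carry a *tooth*, given by an integer $F\ge1$ and a sequence $(\rho_d)_{d\ge0}$ in $[0,1-\delta]$ such that
$$\rho_d=\sigma\ \text{ for } d<h,\qquad \rho_d=\rho_\infty\ \text{ for } d\ge F+h-1,\qquad \rho_d\le\sigma\ \text{ for all } d.$$

Measure depths from $x$. The *guide* of the tooth is the path $y_s=x2^s$, $s\ge0$, and its *fan* is the subtree of $y_F$. The edge from $y_d$ to $y_{d+1}$ has reward $\rho_d+\delta$. Every other edge leaving a fan node of depth $d$ has reward $\rho_d$. All remaining edges of the comb have reward 0.

Put $w=\sum_d\gamma^d\rho_d$. Playing action 2 at $x$ earns at most $w+\delta H$.

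**Lemma 2.** *Let $\mathcal A$ be $\eta$-safe with budget $N$, and let $x$ carry a tooth with $\delta H<(1-\rho_\infty)\gamma^{h-1}$. Set*
$$J=\lceil 2N/K^{h-1}\rceil,\qquad G=(1-\rho_\infty)H\gamma^{F+h+J-2}.$$
*The probability $\xi$ that $\mathcal A$ does not play 2 at $x$ satisfies*
$$\xi\,\big(w+G-\sigma-\gamma V^{\mathcal A}(x1)\big)\le2\eta.\tag{2}$$
*This remains true if some rewards in the subtree of $x1$ are set to zero.*

*Proof.* Take $x$ as the root. Call $z$ a *candidate* if, for some $s$ with $F\le s<F+J$, it is a descendant of $y_s$ of depth $s+h-1$. There are $JK^{h-1}\ge2N$ candidates. Let $P_z$ be the problem obtained by raising all rewards in the subtree of $z$ to 1.

We first follow the uniform policy on $P_z$. Before it reaches $y_s$, the change is beyond its horizon. At $x$, the first $h$ guide edges all have reward $\sigma+\delta$, so action 2 is strictly preferred. At $y_1,\dots,y_{s-1}$, the guide has the strictly largest reward at every visible level. So the policy reaches $y_s$.

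From any node between $y_s$ and $z$, an $h$-step path through $z$ beats one avoiding $z$ by at least $(1-\rho_\infty)\gamma^{h-1}-\delta H>0$. So the policy reaches $z$ and then collects 1 forever. On $P_z$ we therefore have
$$\underline V^U=v_z\ge w+G.$$
The same comparison of rewards shows that no path starting with action 2 has value above $v_z$.

On the original problem, $\mathcal A$ expands at most half of the candidates. By averaging, there is a candidate $z$ such that, with probability at least $\xi/2$, the planner neither expands $z$ nor plays 2. On this event its run on $P_z$ is identical.

On $P_z$, an action other than 2 earns at most $\sigma+\gamma V^{\mathcal A}(x1)$, since the subtrees of these actions are unchanged. If the bracket in (2) is positive, it follows that on $P_z$
$$\underline V^U-V^{\mathcal A}\ge\frac\xi2\big(w+G-\sigma-\gamma V^{\mathcal A}(x1)\big),$$
and $\eta$-safety gives (2). Otherwise (2) is trivial. □

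### 4.2 Analysis

**Theorem 1.** *Let $h,N\ge1$, $J=\lceil2N/K^{h-1}\rceil$, $\eta\ge0$ and $\epsilon>0$. There is a problem in $\mathcal P(h+1,1)$ on which optimistic planning with any budget above $(h+1)^2$ has zero loss, and on which:*

*(i) if $H\gamma^{h+J-2}>1$, every safe planner with budget $N$ has loss at least $H\gamma^h-\epsilon$;*

*(ii) if $\eta<\frac14\gamma^h(H\gamma^{h+J-2}-2)$, every $\eta$-safe planner with budget $N$ has loss at least $(H-1)\gamma^h-\epsilon$.*

For $N=n$ we have $J\le4$. So if $H\gamma^{h+2}>1$, Theorem 1 and Proposition 1 show that every safe planner with budget $n$ has worst-case loss exactly $H\gamma^h$ on $\mathcal P(h+1,1)$.

*Proof.* Take $\sigma=1-\delta$. Give every spine node the tooth with $F=h$ and $\rho_d=0$ for $d\ge h$. Then
$$w=\sigma H(1-\gamma^h),\qquad \sigma+\gamma w=w+\sigma\gamma^h,\qquad G=H\gamma^{2h+J-2}.$$
Choose $\delta$ small enough that Lemma 2 applies, $2\delta H\le\epsilon$, and $\sigma\gamma^h-\delta>\gamma^{h+1}$. It may be reduced further below, independently of the planner.

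*The near-optimal nodes.* Measure values and depths from a spine node. The spine has value $\sigma H$, and leaving it at once costs at least $H(\sigma\gamma^h-\delta)>H\gamma^{h+1}$. So the spine is optimal, and no node more than $h$ steps off it is near-optimal.

Taking a zero-reward edge from $y_s$, with $0\le s<h$, costs $H(\gamma^s-\delta)>H\gamma^{s+1}$. Hence the only possible near-optimal nodes are the spine and the nodes $y_1,\dots,y_h$ of each tooth. There are at most $h+1$ of these per level.

With a budget above $(h+1)^2$, optimistic planning therefore expands a node of depth $h+1$. Its regret at each spine node is at most $H\gamma^{h+1}$, so it never leaves the spine.

*The backward induction.* Truncate the comb by setting all rewards in the subtree of $x_k$ to zero. In the truncated comb, let $e_t=V^{\mathcal A}(x_t)-w-\delta H$, and let $\xi_t$ be the probability of not playing 2 at $x_t$. Then $e_k<0$. For $t<k$, conditioning on the action and applying Lemma 2 give, respectively,
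$$e_t\le\xi_t(\gamma^h+\gamma e_{t+1}),\qquad \xi_t\,(G-\gamma^h-\delta H-\gamma e_{t+1})\le2\eta.$$

In case (i) the planner is $0$-safe, and $G>\gamma^h+\delta H$ for small $\delta$. So $e_{t+1}\le0$ forces $\xi_t=0$ and $e_t\le0$. Hence $e_0\le0$.

In case (ii), $G-2\gamma^h-\delta H>4\eta$ for small $\delta$. So $e_{t+1}\le\gamma^h$ forces $\xi_t\le1/2$ and $e_t\le\gamma^h$. Hence $e_0\le\gamma^h$.

During its first $k-N$ steps, the policy cannot distinguish the truncated comb from the infinite one. Its two returns thus differ by at most $H\gamma^{k-N}$. Letting $k\to\infty$, the same bounds on $e_0$ hold for the infinite comb. There the loss is $\sigma H-w-\delta H-e_0\ge H\gamma^h-\epsilon-e_0$. □

For large $h$, the reward that may be hidden in one of these teeth is too small to sustain the induction. We then use teeth with large near-optimal fans, as many as the class allows.

**Theorem 2.** *Let $K\gamma>1$, $1<\kappa<K$ and $\Lambda\ge1$. There are positive constants $C,c,h_0$, depending only on $K,\gamma,\kappa,\Lambda$, with the following property. For every $h\ge h_0$, there is a problem in $\mathcal P(C,\kappa)$ on which every safe planner with budget at most $\Lambda n$ has loss at least*
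$$c\;n^{-\frac{\log1/\gamma}{\log\kappa}}\,(\log n)^{\frac{\log K\gamma}{\log\kappa}}.$$

*Proof.* Implied constants depend only on $K,\gamma,\kappa,\Lambda$. Take $N=\lfloor\Lambda n\rfloor$, so that $J=O(1)$. Set
$$\lambda=\frac{\log K}{\log\kappa}>1,\qquad q=(1-\alpha)\lambda=\frac{\log K\gamma}{\log\kappa}>0,\qquad k=\Big\lfloor\frac{(\lambda-1)h}2\Big\rfloor.$$
Let $g_j=\gamma^{\lambda h}j^q$ for $0\le j\le k$. For $j\ge1$, let $\Delta_j=g_j-g_{j-1}$, and let $E_j$ be the largest integer with $\gamma^{E_j+J}\ge4\Delta_j$. Then
$$\gamma^{E_j}=\Theta(\gamma^{\lambda h}j^{q-1}),\qquad E_j=\lambda h+O(\log h).\tag{3}$$

*The comb.* Take $\sigma=(1+\gamma)/2$. For $1\le j\le k$, attach tooth number $j$ to $x_t$, where $t=k-j$, with
$$F=E_j-h-t+1,\qquad \rho_h=\sigma-\gamma^{-t-h}g_j,\qquad \rho_d=\sigma\ \ (d\ne h).$$
There are no other teeth. For large $h$ these teeth are valid, since $F\ge2$ by (3), and $\gamma^{-t-h}g_j\le\gamma^{(\lambda-1)h/2}k^q\to0$. As $(1-\sigma)H=1/2$, tooth $j$ has
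$$w=\sigma H-\gamma^{-t}g_j,\qquad G\ge2\gamma^{-t}\Delta_j.$$
Choose $\delta$ small enough that Lemma 2 applies and $\delta H\le\frac12\min_j\Delta_j$. Then $v^*=\sigma H$, and a path through tooth $j$ loses at least $g_j/2$.

*The loss.* We show by induction on $j$ that, with $t=k-j$,
$$V^{\mathcal A}(x_t)\le\sigma H-\gamma^{-t}g_j+\delta H.$$
This is clear for $j=0$. If it holds for $j-1$, then
$$\sigma+\gamma V^{\mathcal A}(x_{t+1})\le\sigma H-\gamma^{-t}g_{j-1}+\delta H.$$
The bracket in (2) is therefore at least $\gamma^{-t}\Delta_j-\delta H>0$. So $\mathcal A$ plays 2 at $x_t$ almost surely, which proves the claim for $j$.

Taking $j=k$, the loss is at least $g_k/2=\gamma^{\lambda h}k^q/2$. This has the announced order, because $\gamma^{\lambda h}=\Theta(n^{-\alpha\lambda})$ and $k=\Theta(\log n)$.

*The near-optimal nodes.* Depths are now measured from the root. An edge that leaves the union of the spine, guides and fans from depth $d$ leads to a subtree of zero rewards. It costs $\sigma H\gamma^d$ if it starts on the spine. It costs at least $\sigma H\gamma^d-\delta H$ if it starts at one of the finitely many guide nodes above the fans. Since $\sigma>\gamma$, both costs exceed $H\gamma^{d+1}$ once $\delta$ is small enough. So all near-optimal nodes lie in that union.

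At most $d$ teeth start above depth $d$. Tooth $j$ can contain a near-optimal node of depth $d$ only if $g_j/2\le H\gamma^d$, that is, only if
$$j\le I:=(2H\gamma^{d-\lambda h})^{1/q}.$$
Its fan starts at depth $E_j-h+1$, so it contributes at most $1+K^{d+h-E_j}$ nodes. By (3), $K^{-E_j}=O(K^{-\lambda h}j^{(q-1)/\alpha})$. Moreover
$$1+\frac{q-1}\alpha=\frac q\alpha\Big(1-\frac1\lambda\Big)>0.$$
Hence
$$\sum_{1\le j\le\min(I,k)}K^{d+h-E_j}
=O\Big(K^{d+h-\lambda h}\,I^{\frac q\alpha(1-\frac1\lambda)}\Big)
=O\Big(K^{d+h-\lambda h-(d-\lambda h)(1-\frac1\lambda)}\Big)=O(K^{d/\lambda}).$$
Since $K^{1/\lambda}=\kappa$, there are at most $1+d+O(\kappa^d)\le C\kappa^d$ near-optimal nodes at depth $d$. □

**Remark 2.** Both theorems use the fact that the planner is restarted at every state, as in [HM08]. They do not cover a controller that carries a plan from step to step and is compared with $U$ only at the initial state. Such a controller could commit to the spine.

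## 5 Safe optimistic planning

### 5.1 The algorithm

The combs show that a safe planner cannot count on carrying out a plan. At a later state it may be unable to tell whether the plan beats the uniform policy, and must then fall back on that policy. Our planner predicts how accurate each later comparison will be, and deducts the possible errors from the value of the plan. A comparison works as follows.

**Lemma 3.** *Suppose the root is expanded and $a_U$ is known. Let $\theta\in\mathbb R$ and $E\in\{1,2,\dots,\infty\}$, and let $B$ be the set of nodes in branch $a_U$ with $b\ge\theta$. Suppose the nodes of $B$ of depth less than $E$ are finitely many and all expanded. Then, without further expansions, one can certify one of the statements*
$$V^U<\theta,\qquad V^U\ge\theta-H\gamma^E\qquad(\gamma^\infty=0).$$

*Proof.* Let $z_0,z_1,\dots$ be the trajectory of $U$. If some $z_d$ with $d\ge1$ is outside $B$, then $V^U\le b_{z_d}<\theta$. This settles the case $E=\infty$, where $B$ is finite.

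Otherwise all nodes of $B$ of depth at most $E$ are seen. Suppose $z_s$ is known, with $s\ge1$ and $s+h\le E$. If $B$ contains no descendant of $z_s$ at depth $s+h$, then $V^U<\theta$. If it contains one, it contains all the maximizers of $u$ among these descendants, so $z_{s+1}$ is known.

Continue until $s=\max(1,E-h+1)$. If $B$ contains no descendant of $z_s$ at depth $E$, then $V^U<\theta$. If it contains one, say $i$, then Proposition 1 applied at $z_s$ gives $V^U\ge u_i\ge\theta-H\gamma^E$. □

Let $m=\lfloor n/3\rfloor$, and let $\mathcal T_m$ be the first $m$ nodes expanded by $S_2$. For any node $i$, let $\bar b_i\ge b_i$ be the $b$-value of its deepest ancestor seen after these $m$ expansions.

A *plan* is a node $p\in\mathcal T_m$ of depth $T+h$, with $T\ge0$. Write $p_0,p_1,\dots$ for the path to $p$. A node *leaves the plan at time $t$* if it descends from a child of $p_t$ other than $p_{t+1}$. Set $\theta_T=u_p$, and for $t=T-1,\dots,0$ define
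$$\begin{aligned}
B_t&=\{i\text{ leaving the plan at time }t:\ \bar b_i\ge\theta_{t+1}\},\\
E_t&=\sup\{E\ge t+1 \text{ integer}:\ B_t\text{ has at most }2n/3\text{ nodes of depth}<E\},\\
\theta_t&=\theta_{t+1}-H\gamma^{E_t}.
\end{aligned}$$
These quantities require no further expansions.

**Algorithm 1** Safe optimistic planning $\mathcal A_S$

1. Run $S_2$ for $m$ expansions. If there is no plan, expand the remaining nodes of depth less than $h$ and return $a_U$.
2. Read $a_U$ from the first node expanded at depth $h$. Choose a plan $p$ maximizing $\theta_0$. If $T=0$ or $p$ starts with $a_U$, return $a_U$.
3. Expand the nodes of branch $a_U$ with $b\ge\theta_1$ and depth less than $E_0$. Apply Lemma 3 with $\theta=\theta_1$ and $E=E_0$.
4. If it certifies $V^U<\theta_1$, return the first action of $p$. Otherwise return $a_U$.

The nodes in step 3 belong to $B_0$, and can be found from the top down because $b$ is nonincreasing. So the algorithm makes at most $n$ expansions in all cases.

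### 5.2 Analysis

**Theorem 3.** *On every problem $V^{\mathcal A_S}\ge V^U$, so $\mathcal A_S$ is safe. Moreover:*

*(i) On $\mathcal P(C,1)$, if $4H\gamma^{h-3}(3C)^\alpha\le1$, its loss is at most $3H\gamma^{\,n/(6C')-1}$, where $C'=K2^{1/\alpha}C$.*

*(ii) On $\mathcal P(C,\kappa)$ with $1<\kappa<K$, its loss as $h\to\infty$ is*
$$O\Big(n^{-\frac{\log1/\gamma}{\log\kappa}}\,(\log n)^{\max\left(0,\frac{\log K\gamma}{\log\kappa}\right)}\Big),$$
*with a constant depending only on $K,\gamma,\kappa,C$.*

*Proof.* Let $\Phi(x)$ be the largest $\theta_0$ of a plan at state $x$, or 0 if there is no plan. We first show that
$$V^{\mathcal A_S}\ge\max(\Phi,V^U).\tag{4}$$

Consider a plan $p$ at $x$ with $T\ge1$, and let $r$ be its first reward. By Lemma 1(b), every node of $\mathcal T_m$ in the subtree of $p_1$ is expanded again in step 1 at $p_1$. In particular $p$ is a plan there.

Mark the quantities computed at $p_1$ with primes, with times, depths and values converted to the scale of $x$. Then $\bar b'\le\bar b$ and $\theta'_T=\theta_T$. For $1\le t<T$, if $\theta'_{t+1}\ge\theta_{t+1}$, then $B'_t\subseteq B_t$, so $E'_t\ge E_t$ and $\theta'_t\ge\theta_t$. By induction,
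$$\theta_0\le\theta_1\le r+\gamma\Phi(p_1).\tag{5}$$

We now check (1) for $W=\max(\Phi,V^U)$.

- If there is no plan, or $T=0$, or Lemma 3 certifies $V^U\ge\theta_0$, then $W(x)=V^U(x)$. For $T=0$ this uses Proposition 1. The action is $a_U$, so (1) holds.
- If $T\ge1$ and the plan starts with $a_U$, then (1) holds for $V^U$, and for $\Phi$ by (5).
- If Lemma 3 certifies $V^U<\theta_1$, then $W(x)\le\theta_1$ and (5) applies.

This proves (4).

*The size of one deduction.* Let $p$ be the first node expanded at some depth $D=T+h$, and suppose $p\in\mathcal T_m$. Put
$$\mu_t=v^*-\theta_t+2H\gamma^D>0.$$
Then $\mu_T\le3H\gamma^D$, and by (4) the loss is at most $\mu_0$. Fix $t<T$ and an integer $j\ge0$. Let $M_t$ be the number of depth-$j$ nodes of $\mathcal T_m$ leaving the plan at time $t$, or 1 if there are none. We claim that
$$H\gamma^j>\mu_{t+1}\quad\Longrightarrow\quad\mu_t-\mu_{t+1}\le H\gamma^{j+h-1}(3M_t)^\alpha.\tag{6}$$

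A frontier node $i$ comes after $p$ in the order of $S_2$. If $b_i\ge\theta_{t+1}$, this gives
$$H\gamma^{|i|}\le u_p+2H\gamma^D-b_i\le\mu_{t+1},$$
so $|i|>j$. Hence all nodes of $B_t$ of depth at most $j$ lie in $\mathcal T_m$, and there are at most $n/3$ of them.

The deeper nodes of $B_t$ descend from at most $M_t$ nodes of depth $j$. These are nodes of $B_t$ if $j>t$, and the single node $p_j$ otherwise. Let $s=\lfloor h-\log_K(3M_t)\rfloor$, which is nonnegative since $3M_t\le n$. The number of nodes of $B_t$ with depth strictly between $j$ and $j+s$ is at most
$$M_t\frac{K^s-1}{K-1}\le\frac n3.$$
Thus $E_t\ge j+s$. Since $\gamma^s\le\gamma^{h-1}(3M_t)^\alpha$, this proves (6).

*Proof of (i).* The bound is trivial if $m=0$. Otherwise let $D$ be the largest depth in $\mathcal T_m$. Lemma 1(c) gives $D\ge n/(3C')-2$. If $D<h$, the loss is at most $H\gamma^h\le H\gamma^D$ by (4), which suffices.

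Let $D\ge h$. Whenever $\mu_{t+1}<H$, apply (6) with the largest admissible $j$, for which $H\gamma^{j+1}\le\mu_{t+1}$. Since $M_t\le C'$ and $(3C')^\alpha=2(3C)^\alpha/\gamma$,
$$\frac{\mu_t}{\mu_{t+1}}\le1+2\gamma^{h-3}(3C)^\alpha\le1+\frac{1-\gamma}2\le\gamma^{-1/2}.$$
So $\min(\mu_t,H)\le\gamma^{-1/2}\min(\mu_{t+1},H)$ for every $t<T$. The loss is at most $\min(\mu_0,H)\le3H\gamma^{D/2}$, which gives (i).

*Proof of (ii).* Let $\omega=\max(0,1/\alpha-1)$, and let $D$ be the largest integer with
$$\kappa^Dh^\omega\le c_0K^h,$$
where $c_0\le1$ is a small constant. For large $h$ we have $h\le D\le h\log K/\log\kappa$. If $c_0$ is small enough, then $C'\sum_{d<D}\kappa^d<m$, so $\mathcal T_m$ reaches depth $D$.

Let $\ell$ be the least integer with $\gamma^{-\ell}>4$, and use $j=D-\ell$ for every $t$. A node leaves the plan at no more than one time, so $\sum_tM_t\le D+C'\kappa^D=O(\kappa^D)$. By concavity if $\alpha\le1$, and superadditivity if $\alpha>1$,
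$$\sum_{t<T}M_t^\alpha\le D^{\alpha\omega}\Big(\sum_{t<T}M_t\Big)^\alpha=O\big((h^\omega\kappa^D)^\alpha\big)=O(c_0^\alpha\gamma^{-h}),$$
with constants independent of $c_0$. For small $c_0$, the bounds in (6) therefore sum to at most $H\gamma^D$.

Backward induction from $\mu_T\le3H\gamma^D$ now gives $\mu_t\le4H\gamma^D<H\gamma^j$ for all $t$. The loss is thus at most
$$4H\gamma^D=O\Big((K^h/h^\omega)^{-\frac{\log1/\gamma}{\log\kappa}}\Big).$$
This is the stated bound, because $(1/\alpha-1)\log(1/\gamma)=\log K\gamma$. □

**Remark 3.** Fix $K$ and $\epsilon\in(0,1)$, let $\gamma\to1$, and consider safe planners with budget $n$ on $\mathcal P(h+1,1)$. If $h\le(1-\epsilon)H\log H$, Theorem 1 applies, and none improves on the worst-case loss of uniform planning. If $h\ge(1+\epsilon)H\log H$, Theorem 3(i) applies with $C=h+1$. Its hypothesis implies $n/(6C')\ge(2H)^{1/\alpha}$, so the loss of $\mathcal A_S$ is already doubly exponentially small in $H$. The threshold is therefore sharp to first order.

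**Remark 4.** For $K\gamma>1$, Theorems 2 and 3(ii) match up to constants. For $K\gamma\le1$, the logarithmic factor disappears. Thus, for $1<\kappa<K$, a safe planner can keep the optimistic rate on every class $\mathcal P(C,\kappa)$ if and only if $K\gamma\le1$.

## 6 Numerical illustration

The following values are computed from Theorem 1; no simulation is involved.

The experiments of [HM08] use $K=2$, $\gamma=0.9$ and budgets up to $2^{19}-1$. Since $10\cdot0.9^{21}>1$, Theorem 1(i) covers all of their budgets. On our comb with $h=19$, optimistic planning is optimal with 401 expansions per step. Every safe planner with 524,287 expansions per step loses about 1.35, out of an optimal value close to 10.

For $K=2$, $\gamma=0.99$ and $h=100$, optimistic planning is optimal on the comb with 10,202 expansions per step. Consider any planner with budget $2^{100}-1$ whose policy is never more than 3 below the uniform policy. By Theorem 1(ii), it loses more than 36, out of an optimal value close to 100.

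## 7 Conclusions and future works

Optimistic planning does not dominate uniform planning problem by problem. For planners restarted at every state, requiring such dominance of the policy removes the whole worst-case benefit of a thin near-optimal tree up to look-ahead depths of about $H\log H$. When $K\gamma>1$, it still costs an exactly determined power of $\log n$ in the limit.

Algorithm 1 needs to know $n$, and we have considered only budgets at which uniform planning completes a level. An anytime version is a natural next step. It would also be interesting to determine the price of safety when a controller keeps its search tree between steps but must remain safe from every state it visits.
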